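# On the Least Number of Undesired Equilibria under Control Barrier Function Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth control-affine systems with finitely many strictly compatible control barrier function constraints and polyhedral input bounds. We assume a locally stabilizing nominal controller, an input matrix of full column rank, and a nondegenerate set of rest points. We determine the least number of undesired equilibria of a safe, locally stabilizing, locally Lipschitz feedback: it is the number of bounded branches of the set of rest points that have nonzero degree. In state dimension at least three, this minimum is compatible with a nearly maximal region of attraction. Among the states that any controller obeying the constraints can bring to the origin, the part lost is arbitrarily small with respect to a prescribed integrable weight. If, in addition, every safe state can be brought to the origin and the linearizations at the rest points are controllable, the minimum is attained with convergence from almost every safe state. A planar example shows that the near-maximality statement can fail in dimension two.

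**Keywords:** Control barrier functions; Undesired equilibria; Degree theory; Almost global stabilization

## 1 Introduction

A control barrier function (CBF) expresses safety as an inequality that is affine in the input. A quadratic program (QP) can enforce this inequality alongside a control Lyapunov function (CLF) [1]. The closed loop may then come to rest away from the origin, even at an asymptotically stable point [2]. Tan and Dimarogonas [3, Theorem 3] modify the program so that the safety set is forward invariant, the origin is locally asymptotically stable, and undesired equilibria occur neither in the interior nor at boundary points with $L_gh=0$. Their theorem does not bound the number of remaining equilibria, and its convergence guarantee is local. They leave open both almost global convergence and the case of input bounds with several CBFs.

Several later works address these limitations. In [4], the equilibria are shown to be independent of the choice of CBF within a broad class. In [5], the equilibria of a given planar safety filter are counted. Reshaping the CLF avoids stable undesired equilibria for linear and for fully actuated driftless systems with quadratic certificates [6]. Circulation and modulation constraints remove certain boundary equilibria [7, 8]. The designs in [9, 10] give convergence on sets where the CLF and the CBF are compatible. Almost global convergence is classical for fully actuated systems through navigation functions, whose number of saddles grows with the number of obstacles [11], and for driftless systems without state constraints [12]. Euler characteristic obstructions to safety are derived in [13, 14]. None of these works determines how many undesired equilibria are unavoidable, or whether removing the others must reduce the region of attraction.

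In this paper we answer both questions, allowing underactuation, several CBFs and input bounds. We define a number $N$ from the plant and the constraints, and show that every safe, locally stabilizing, locally Lipschitz feedback has at least $N$ undesired equilibria. We then construct a feedback with exactly $N$. With a global nominal controller as in [3], it has all four properties of [3, Theorem 3]. In dimension at least three, the same feedback has a nearly maximal region of attraction, and it converges almost globally under further controllability conditions. The CLF and the CBFs need not be compatible. Unlike [3], we assume smooth dynamics, a rank condition and a nondegeneracy condition, and our feedback is not given in closed form.

The proofs build on known ideas. Nikitin [15] used degree arguments on components of the equilibrium set to obtain necessary conditions for stabilization. The density criterion and its convexity are due to Rantzer [16], and [17] is a related use of occupation measures. Patching affine inequalities goes back to Artstein [18]. The helices in Section 4.1 are an elementary instance of convex integration [19]. The role of dimension three parallels Asimov's theorem on nonsingular divergence-free vector fields [20].

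## 2 Preliminary

*Notation:* Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm. "Null" and "almost every" refer to Lebesgue measure. The Euler characteristic is denoted by $\chi$.

Consider the system
$$\dot x=G(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with safety set and input set
$$\mathcal C=\{x:h_i(x)\ge0,\ 1\le i\le p\},\qquad U=\{u:b_i^\top u+c_i\ge0,\ p<i\le l\}.$$
The case $l=p$ means $U=\mathbb R^m$. Given locally Lipschitz extended class $\mathcal K$ functions $\alpha_i$, set
$$H_i(x,u)=\nabla h_i(x)^\top G(x,u)+\alpha_i(h_i(x))\quad(i\le p),\qquad H_i(x,u)=b_i^\top u+c_i\quad(i>p).$$
For $i\le p$ we write $b_i(x)=L_gh_i(x)^\top$. An input is *feasible* at $x$ if all $H_i(x,u)\ge0$, and *strictly feasible* if all $H_i(x,u)>0$.

**Assumption 1.** The maps $f,g,h_i$ are smooth, and every $x\in\mathcal C$ has a strictly feasible input. All $h_i(0)>0$. There are a smooth positive definite $V$, a class $\mathcal K$ function $\gamma$ and a locally Lipschitz $u_{nom}$ such that $H_i(0,u_{nom}(0))>0$ for $i>p$ and, near the origin,
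$$\nabla V(x)^\top G(x,u_{nom}(x))\le-\gamma(V(x)).\tag{2}$$

For a single CBF without input bounds, strict feasibility follows from either hypothesis of [3, Proposition 4]. By (2), $G(0,u_{nom}(0))=0$, so $u_{nom}$ is strictly feasible near the origin.

A partition of unity gives a smooth feedback $k_s$ that is strictly feasible near $\mathcal C$. A trajectory that starts in $\mathcal C$ and uses strictly feasible inputs lies in $\operatorname{Int}\mathcal C$ at positive times, because $\dot h_i>0$ whenever $h_i=0$. A locally Lipschitz $k$ that is feasible on $\partial\mathcal C$ also keeps solutions in $\mathcal C$: apply the same argument to $(1-\eta)k+\eta k_s$ and let $\eta\downarrow0$. Finally, $\partial\mathcal C$ is null, since $\nabla h_i\ne0$ wherever $h_i$ vanishes in $\mathcal C$.

**Definition 1.** The set of *rest points* is $E=\{x\in\mathcal C:G(x,u)=0\text{ for some }u\in U\}$. The *recoverable set* $\mathcal D$ consists of the states from which some locally bounded measurable input, feasible at almost all times, produces a solution that stays in $\mathcal C$ and tends to the origin. For a feedback $k$, $\mathcal R(k)$ is the set of states in $\mathcal C$ whose closed-loop solution tends to the origin. An *undesired equilibrium* is a closed-loop equilibrium in $\mathcal C\setminus\{0\}$.

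A controller that produces such inputs, whether static, time-varying or hybrid, cannot bring a state of $\mathcal C\setminus\mathcal D$ to the origin.

**Assumption 2.** The matrix $g(x)$ has rank $m$ on $\mathcal C$. Whenever $(x,u)\in\mathcal C\times U$ and $G(x,u)=0$, the gradients in $(x,u)$ of the $n$ components of $G$, together with those of the functions $h_i(x)$ and $b_i^\top u+c_i$ that vanish there, are linearly independent.

By Sard's theorem, the independence condition holds after almost every constant shift of $f$, $h_i$ and $c_i$. Assumptions 1 and 2 are in force throughout.

We use the following classical facts. The *Lie rank condition* holds at $x$ if the Lie algebra generated by $f$ and the columns of $g$ spans $\mathbb R^n$ at $x$.

* **(F1)** An asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^n$ has index $(-1)^n$ [21, Theorem 52.1].
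* **(F2)** (Hopf [22, Chapter 8].) Let $m\ge2$. Maps $S^{m-1}\to\mathbb R^m\setminus\{0\}$ of equal degree are homotopic. Let $M$ be a connected oriented $m$-manifold with corners. A continuous map $\partial M\to\mathbb R^m\setminus\{0\}$ extends to $M$ without zeros if $M$ is noncompact, or if $M$ is compact and the continuous extensions have Brouwer degree zero. Indeed, the only obstruction lies in $H^m(M,\partial M;\mathbb Z)$, which vanishes in the first case and is detected by the degree in the second.
* **(F3)** (Krener [23].) Suppose the Lie rank condition holds at $x$. For every neighborhood $O$ of $x$ and every nonempty open $U'\subset\mathbb R^m$, the set reachable from $x$ inside $O$ with piecewise constant $U'$-valued inputs has nonempty interior.

### 2.1 Quadratic program formulation

For a reference feedback $k$, consider
$$u^\star(x)=\arg\min_u\ \tfrac12|u-k(x)|^2\quad\text{s.t.}\quad H_i(x,u)\ge0,\ \ 1\le i\le l.\tag{3}$$
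If $k$ is feasible on $\mathcal C$, then $u^\star=k$ there. Conversely, every program with these hard constraints, including that of [3], returns a feasible feedback. We therefore work directly with feasible feedbacks. The one constructed below can be used as the reference in (3), with no CLF constraint.

## 3 Closed-loop equilibrium points

### 3.1 The set of rest points

Near $\mathcal C$, put $g^+=(g^\top g)^{-1}g^\top$ and $u_e=-g^+f$. Locally, choose a smooth $(n-m)\times n$ matrix $P$ of full rank with $Pg=0$, and let $\sigma=Pf$. Then
$$\begin{pmatrix}P(x)\\ g^+(x)\end{pmatrix}G(x,u)=\begin{pmatrix}\sigma(x)\\ u-u_e(x)\end{pmatrix},\tag{4}$$
and the matrix on the left is invertible. Let $s_i=h_i$ for $i\le p$ and $s_i=b_i^\top u_e+c_i$ for $i>p$. Write $I(x)=\{i:s_i(x)=0\}$.

Locally $E=\{\sigma=0,\ s_i\ge0\ \forall i\}$. By Assumption 2, the differentials of the components of $\sigma$ and of the $s_i$, $i\in I(x)$, are independent. Thus $E$ is a closed subset of $\mathbb R^n$ and an $m$-manifold with corners, with $T_xE=\ker D\sigma(x)$. It is orientable, because $x\mapsto(x,u_e(x))$ identifies it with a full-dimensional part of a regular level set of $G$. Fix an orientation. The manifold boundary is $\partial E=\{x\in E:I(x)\neq\emptyset\}$, and it does not contain the origin.

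The equilibria in $\mathcal C$ of a $U$-valued feedback $k$ are the zeros of $k-u_e$ on $E$. Call $w\in\mathbb R^m$ *inward* at $x\in E$ if $b_i(x)^\top w>0$ for all $i\in I(x)$. On $E$ we have
$$H_i(x,u)=b_i(x)^\top(u-u_e(x))+H_i(x,u_e(x)),$$
where the last term is nonnegative and vanishes exactly for $i\in I(x)$. Hence $u-u_e$ is inward when $u$ is strictly feasible. Conversely, $u_e+\eta w$ is strictly feasible when $w$ is inward and $\eta>0$ is small.

**Definition 2.** A *branch* is a connected component of $E\setminus\{0\}$. A *test map* on a bounded branch $M$ is a continuous $w:M\to\mathbb R^m$ that is inward everywhere and equals $u_{nom}-u_e$ near the origin. The *index* $d(M)$ is the Brouwer degree of a test map at the value $0$. A branch is *essential* if it is bounded and $d(M)\ne0$. The number of essential branches is denoted by $N$.

Test maps exist: blend $k_s-u_e$ with $u_{nom}-u_e$. The linear homotopy between two test maps has its zeros in a compact subset of $M\setminus\partial E$, so $d(M)$ is well defined. A compact set meets only finitely many branches, so $N$ is finite when $E$ is bounded. Note that $N$ does not depend on the $\alpha_i$.

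### 3.2 Equilibrium points that cannot be removed

**Theorem 1.** *Under Assumptions 1 and 2, let $k$ be a locally Lipschitz feedback that is $U$-valued on $\mathcal C$, renders $\mathcal C$ forward invariant, and makes the origin locally asymptotically stable. Then every essential branch contains a closed-loop equilibrium. In particular, there are at least $N$ undesired equilibria.*

*Proof.* Put $w=k-u_e$. We first show that the local degree of $w|_E$ at the origin is $\pm1$ and does not depend on $k$. Take coordinates $(\sigma,y)$ centered at the origin. The homotopy $(\sigma,w(t\sigma,y))$, $t\in[0,1]$, has no zero nearby except the origin. Thus the local degree of $w|_E$ equals that of the right-hand side of (4). By (F1), the latter is $(-1)^n$ times a sign determined by the chart and the matrix in (4).

Now let $M$ be a bounded branch on which $w$ has no zero. By the preceding paragraph, $w$ and $u_{nom}-u_e$ are homotopic through nonvanishing maps on small spheres about the origin in $E$. For $m\ge2$ this is (F2), and for $m=1$ the two maps have the same signs. We may therefore change $w$ in a small ball, without creating zeros, so that it equals $u_{nom}-u_e$ near the origin.

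Forward invariance and $k(x)\in U$ give
$$b_i(x)^\top w(x)\ge0\qquad(x\in M,\ i\in I(x)).\tag{5}$$
Let $\beta\ge0$ be a cutoff that vanishes near the origin and equals one on $\partial E$. For $\eta>0$, $w+\eta\beta(k_s-u_e)$ is a test map. By compactness it has no zero when $\eta$ is small. Hence $d(M)=0$. ∎

**Example 1.** Let $m=n\ge2$ and $p=l=1$, with $\mathcal C$ connected. Then $E=\mathcal C$, and there is one branch. If $\mathcal C$ is compact, the Poincaré–Hopf theorem gives $d=\pm(\chi(\mathcal C)-1)$. Thus $N=0$ if $\chi(\mathcal C)=1$, and $N=1$ otherwise. If $\mathcal C$ is unbounded, then $N=0$. In particular, Theorem 2 below removes the equilibrium $(0,6)$ of [3, Example 1], which persists for every weight in the program of [3].

### 3.3 Removing the other equilibrium points

**Definition 3.** A *site* is a point $z\in E\setminus\{0\}$ with either $I(z)=\emptyset$ (an *interior site*) or $I(z)=\{i\}$ for some $i\le p$ (a *boundary site*). Put $K_z=\mathbb R^m$ in the first case and $K_z=\ker L_gh_i(z)$ in the second. The site is *flexible* if $m\ge3$ or $g(z)K_z\not\subset T_zE$.

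We concentrate the whole index of a branch at one site. At a boundary site we use a smooth function $\theta$ with $\theta(0)=0$, $\theta'(s)>0$ for $s>0$, and $\theta(s)\le s\,\alpha_i(s)$ for $s\geq 0$. To obtain it, integrate a smooth function that vanishes for $s\le0$ and takes values in $(0,\alpha_i(s)]$ for $s>0$.

**Lemma 1.** *Let $m\ge2$, let $z$ be a site, and let $j\ne0$ be an integer. Near $z$ there is a smooth feedback $k_z=u_e+w_z$ such that:*

1. *$k_z$ is strictly feasible on $\mathcal C\setminus\{z\}$, and $z$ is the only zero of $w_z|_E$;*
2. *after a change in an arbitrarily small neighborhood of $z$, the map $w_z|_E$ is inward everywhere and has degree $j$;*
3. *if $z$ is flexible, then $G(x,k_z(x))$ has positive divergence at $z$.*

*Proof.* Take coordinates $(s,y_1,y',\sigma)$ centered at $z$, with $y'\in\mathbb R^{m-2}$, and with $s=h_i$ at a boundary site.

*Case 1: interior site.* Put $q=(y_1+\mathrm i s^3)^{|j|}$ and
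$$w_z=\Lambda\pi,\qquad \pi=(\operatorname{Re}q,\ \pm\operatorname{Im}q,\ y',\ \sigma),$$
where the first $m$ columns of $\Lambda\in\mathbb R^{m\times n}$ are independent. On $E$, the only zero is $z$. Its degree is $j$ for the appropriate sign. Strict feasibility follows by continuity.

*Case 2: boundary site.* Since inward vectors exist, $b_i(z)\neq0$. Choose a constant matrix $L$ that completes $b_i(z)^\top$ to an invertible matrix. Put $q=(y_1+\mathrm i\theta(s))^{2|j|}$, and define $k_z$ by
$$\nabla h_i^\top G(x,k_z)=\operatorname{Re}q+|y'|^2+|\sigma|^2,\qquad Lw_z=\Lambda\pi,\qquad \pi=(\pm\operatorname{Im}q,\ y',\ \sigma).\tag{6}$$
Here the first $m-1$ columns of $\Lambda\in\mathbb R^{(m-1)\times(n-1)}$ are independent.

Near $z$ we have $\operatorname{Re}q\ge y_1^{2|j|}-C\theta(s)$ for a constant $C$. Since $\theta(s)=o(\alpha_i(s))$, it follows that $H_i(x,k_z)>0$ for $s\ge0$, $x\neq z$. The other constraints are strict by continuity. On $E$, the left side of the first equation in (6) is $b_i^\top w_z$. Thus $w_z=0$ exactly when $y'=0$ and $q=0$, that is, at $z$.

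Add $\eta\beta$ to the first right-hand side in (6), where $\beta\geq0$ is a cutoff equal to one near $z$ and $\eta>0$ is small. The new map is inward on $s=0$. Its zeros on $E$ solve $y'=0$ and $q=-\eta$, so they correspond to the $|j|$ roots of $\zeta^{2|j|}=-\eta$ in the upper half-plane. They are nondegenerate and have the same sign, because the power map is holomorphic and $\theta'(s)>0$. The choice of $\pm$ makes the degree equal to $j$.

It remains to prove item 3. In both cases $D\operatorname{Im}q(z)=0$, so the divergence at $z$ does not depend on the choice of $\pm$. It is affine in $\Lambda$, with linear part $\operatorname{tr}(\Gamma\Lambda D\pi(z))$, where $\Gamma$ is an injective matrix with range $g(z)K_z$. This linear part is nonzero if $D(y',\sigma)$ does not vanish on $g(z)K_z$.

That condition is clear when $g(z)K_z\not\subset T_zE$. For $m\ge3$ it follows by counting dimensions. In Case 1, $g(z)K_z$ has dimension $m$, while $\ker D(y',\sigma)$ has dimension two. In Case 2, $g(z)K_z\subset\ker Ds$ has dimension $m-1$, while $\ker D(s,y',\sigma)$ has dimension one. The permitted matrices $\Lambda$ are dense, so we can first choose $\Lambda$ to make the divergence positive, and then choose the sign. ∎

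Choose one site in each essential branch, and let $Z$ be the resulting closed discrete set. For small $r>0$ and $0<c_0<\min_{|x|=r}V$, define
$$B=\{|x|<r,\ V<c_0\},\qquad S=\{|x|<r,\ V=c_0\},\qquad X=\mathcal C\setminus B.$$
The sets $S$ and $B\cup S$ are compact. We require the ball $\{|x|\le r\}$ to lie in $\operatorname{Int}\mathcal C\setminus Z$, with $u_{nom}$ strictly feasible and satisfying (2) on it.

Call a smooth feedback $k$ on $\mathbb R^n$ *admissible* if it is strictly feasible on $X\setminus Z$, satisfies $\nabla V^\top G(x,k)<0$ on $S$, and has exactly $Z$ as its set of equilibria in $X$.

**Proposition 1.** *For sufficiently small $r$ there is an admissible feedback $k_0$ such that $f_0(x):=G(x,k_0(x))$ has positive divergence at every flexible site in $Z$.*

*Proof.* We first construct a continuous $w:E\setminus\{0\}\to\mathbb R^m$ that is inward and nonzero off $Z$. It will equal $u_{nom}-u_e$ near the origin and a local model $w_z$ near each $z\in Z$. We work on one branch $M$ at a time.

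*Case 1: $m\ge2$.* If $M$ is essential, apply Lemma 1 at its site with $j=d(M)$. Remove from $M$ a small coordinate ball about the origin and a small ball or half-ball about the site, whichever are present. The remainder $M'$ is a connected manifold with corners, compact exactly when $M$ is bounded.

On the new boundary pieces prescribe $u_{nom}-u_e$ and $w_z$. On the rest of $\partial M'$ prescribe inward values, interpolating convexly with $k_s-u_e$. Suppose $M$ is bounded. Then any continuous extension to $M'$, completed by $u_{nom}-u_e$ and by the modified model of Lemma 1(2), is a test map. By additivity, its degree on $M'$ is zero. Hence (F2) gives a nonvanishing extension to $M'$, whether or not $M$ is bounded.

*Case 2: $m=1$.* The branch is a circle or an interval. A sign is prescribed at each end that lies on $\partial E$ or at the origin. The branch is essential exactly when two opposite signs are prescribed. On an inessential branch, take $w$ of constant sign.

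On an essential branch, use coordinates $(s,\sigma)$ at the site. At an interior site, let $w$ change sign through the model $w_z=\pm s+\Lambda\sigma$. If the site is flexible, then $D\sigma\,g\ne0$ at $z$, and a suitable $\Lambda$ makes the divergence positive. A boundary site is never flexible. There we take $s=h_i$ and define $k_z$ by $\nabla h_i^\top G(x,k_z)=|\sigma|^2-\theta(s)$. This feedback is strictly feasible on $\mathcal C\setminus\{z\}$ near $z$. On $E\setminus\{z\}$, the sign of $w_z$ is opposite to the inward sign at $z$, so it agrees with the sign prescribed at the other end.

We now pass from $w$ to a feedback. Take $r$ so small that $w=u_{nom}-u_e$ on $E\cap\{0<|x|\le r\}$. Impose on $(x,u)$ the following conditions: $u$ is strictly feasible; $\nabla V^\top G(x,u)<0$ if $x\in S$; and $w(x)^\top(u-u_e(x))>0$ if $x\in E\setminus B$. These conditions are open in $(x,u)$ and convex in $u$.

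They can be met at every $x\in X\setminus Z$. Use $u_{nom}(x)$ on $S$, use $u_e(x)+\eta w(x)$ with small $\eta>0$ on the rest of $E$, and use $k_s(x)$ elsewhere. Each such constant input works on a neighborhood that misses $Z$. On a punctured neighborhood of $z\in Z$ in $X$, the feedback $k_z$ works. A locally finite smooth partition of unity combines these inputs into a feedback $k_0$ that meets the conditions on $X\setminus Z$ and equals $k_z$ near each $z$. ∎

## 4 A modified control formulation

The feedback $k_0$ has the right equilibria, but it may have other attractors. We now enlarge its region of attraction within a convex class of feedbacks that all have the same equilibria.

### 4.1 Steering without creating equilibrium points

Given a continuous $a:\mathbb R^n\to\mathbb R^n$ with $|a|\le1/4$, put $\omega=f_0+|f_0|a$. Let $\mathcal P$ be the set of pairs $(x,u)\in\mathbb R^n\times\mathbb R^m$ such that
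$$H_i(x,u)>0\ \ \forall i,\qquad \nabla V^\top G(x,u)<0\ \text{ if }x\in S,\qquad \omega^\top G(x,u)>0\ \text{ if }x\in E\setminus B.\tag{7}$$
This set is open, and each fiber is given by finitely many strict affine inequalities. Since $\omega^\top f_0\ge\frac34|f_0|^2$, it contains the graph of $k_0$ over $X\setminus Z$. A smooth feedback is admissible if it equals $k_0$ on $Z$ and its graph over $X\setminus Z$ lies in $\mathcal P$.

A *$\mathcal P$-path* is a solution on an interval $[0,\tau]$, $\tau>0$, with a piecewise continuous input such that $(x(t),u(t\pm))\in\mathcal P$. *Strictly feasible paths* are defined likewise, using only the first condition in (7). Both notions persist under small changes of the initial state and uniformly small changes of the input. In particular, an input that reaches an open set may be taken piecewise constant.

Let $\Omega$ be the set of initial states of $\mathcal P$-paths that end in $B$. It is open, contains $B\cup S$, and misses $Z$ because $\omega$ vanishes there. A $\mathcal P$-path that ends in $\Omega$ lies in $\Omega$.

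**Lemma 2.** *A state of $\mathcal C$ belongs to $\mathcal D$ if and only if a strictly feasible path leads from it to $B$. In particular, $\mathcal D$ is open in $\mathcal C$.*

*Proof.* For sufficiency, apply $u_{nom}$ after reaching $B$. For necessity, define near $\mathcal C$
$$\Pi(x,u)=k_s(x)+\frac{u-k_s(x)}{\max\big\{1,\ \max_i\big[1-H_i(x,u)/H_i(x,k_s(x))\big]\big\}}.$$
This map is locally Lipschitz, takes feasible values, and fixes feasible inputs. Let $u(\cdot)$ be a bounded feasible input that reaches $B$ at time $\tau$. Approximate it in $L^1$ by uniformly bounded continuous inputs $\tilde u$, and apply $(1-\eta)\Pi(x,\tilde u(t))+\eta k_s(x)$. This input is strictly feasible for $\eta\in(0,1)$. By Grönwall's inequality, the solution still ends in $B$ when $\eta$ and $\|\tilde u-u\|_{L^1}$ are small. ∎

The next proposition shows that the last inequality in (7), which excludes new equilibria, costs almost no reachability.

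**Proposition 2.** *Let $n\ge3$. Then $a$ can be chosen so that $\mathcal D\setminus\Omega$ is null. If the Lie rank condition holds on $E$, then moreover $\mathcal D\setminus Z\subset\Omega$.*

*Proof.* Partition $E$ into the strata $E_I=\{x\in E:I(x)=I\}$, of dimension $m-|I|$. Call a stratum of dimension $n-1$ a *wall*.

*Step 1: choice of $a$ on the walls.* At a point $e$ of a wall with normal $\nu$, let
$$Q_e=\{v\in\mathbb R^m:\ \nu^\top g(e)v=0,\ \ b_i(e)^\top v=0\ \text{ for }i\in I(e)\}.$$
Its dimension is at least $m-|I(e)|-1=n-2\ge1$. For a constant vector $a_0$, call $e$ *exceptional* if $f_0(e)\ne0$ and $f_0(e)+|f_0(e)|a_0$ is orthogonal to $g(e)Q_e$. For fixed $e$, the vectors $a_0$ with this property lie in a proper affine subspace. By Fubini's theorem, we can fix $|a_0|\le1/8$ so that the exceptional points have $(n-1)$-dimensional measure zero.

If $m<n$, put $a=a_0$ and $Y=\emptyset$, and go to Step 3.

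*Step 2: choice of $a$ when $m=n$.* Let $Y=E_\emptyset\setminus(B\cup S\cup Z)$, an open set. Let $\mathcal A$ be the space of continuous maps $a$ with $|a-a_0|\le1/8$ and $a=a_0$ off $Y$. It is complete in the uniform metric. On $Y$ write $\hat\omega=f_0/|f_0|+a$. Call a compact $C^1$ arc $\zeta$ in $Y$ *positive* if $\hat\omega(\zeta)^\top\dot\zeta>0$. Traversed slowly, with $u=u_e+\eta g^{-1}\dot\zeta$, a positive arc is a $\mathcal P$-path.

Fix $x_0\in Y$, and let $\nu_0=f_0(x_0)/|f_0(x_0)|$. Choose $r_0>0$ so that the closed ball of radius $2r_0$ about $x_0$ lies in $Y$ and $|f_0/|f_0|-\nu_0|<1/4$ on it. Then $|\hat\omega-\nu_0|<1/2$ on this ball for every $a\in\mathcal A$. Let $W$ and $W^\pm$ be the open balls of radius $r_0/10$ about $x_0$ and $x_0\pm r_0\nu_0$. Every segment from $W$ to $W^+$, or from $W^-$ to $W$, is positive: its displacement $\xi$ satisfies $\hat\omega^\top\xi\ge\nu_0^\top\xi-|\xi|/2>0.8r_0-0.6r_0$.

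The maps $a$ for which some positive arc leads from $W^+$ to $W^-$ form an open subset of $\mathcal A$. We show that it is dense. After a small change, we may assume that $a$ is smooth on the closed ball and that $|a-a_0|\le1/8-\eta$ everywhere, with $\eta>0$ as small as desired. Since $n\ge3$, there are smooth orthonormal vectors $\xi_1(t),\xi_2(t)$ orthogonal to $\hat\omega(x_0-t\nu_0)$ for $|t|\le r_0$. Fix $R>2+2/\eta$, and consider the helix
$$\zeta(t)=x_0-t\nu_0+\frac R\kappa\big(\cos(\kappa t)\,\xi_1(t)+\sin(\kappa t)\,\xi_2(t)\big),\qquad |t|\le r_0 .$$
For large $\kappa$ it runs from $W^+$ to $W^-$ inside the ball, with $\hat\omega(\zeta)^\top\dot\zeta\ge-2$ and $|\dot\zeta|\ge R-2$.

The helix is also injective for large $\kappa$. Indeed, $\nu_0,\xi_1,\xi_2$ are independent, so $(t,y)\mapsto x_0-t\nu_0+y_1\xi_1(t)+y_2\xi_2(t)$ is injective for small $|y|$. Its unit tangent therefore extends to a continuous field $a_1$ supported in $Y$ with $|a_1|\le1$. The helix is positive for $a+\eta a_1\in\mathcal A$, because
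$$(\hat\omega+\eta a_1)^\top\dot\zeta\ge-2+\eta(R-2)>0 .$$
This proves density.

Countably many balls $W$ cover $Y$. By Baire's theorem, one $a\in\mathcal A$ has a positive arc from $W^+$ to $W^-$ for all of them. Fix this $a$. Any two points of the same $W$ are joined by a $\mathcal P$-path made of a segment, such an arc, and another segment. Hence $\Omega\cap Y$ is both open and closed in $Y$.

*Step 3: $\mathcal D\setminus\Omega$ is null.* By Lemma 2, $\mathcal D\cap\operatorname{Int}\mathcal C$ is covered by countably many balls $O\subset\operatorname{Int}\mathcal C$, each steered into $B$ along strictly feasible paths by one piecewise constant input on some $[0,\tau]$. Fix such a ball, with flow $\phi_t$.

For a stratum of dimension at most $n-1$ and an interval on which the input is a constant $u$, consider the smooth map $(t,e)\mapsto\phi_t^{-1}(e)$, where $e$ lies in the stratum and in $\phi_t(O)$. Its differential has rank $n$ exactly when the stratum is a wall and $G(e,u)$ is transversal to it. By Sard's theorem its critical values are null. The initial states whose solutions meet an exceptional point, meet $Z$, or lie on such a stratum at time $0$ or at a switching time are also null. Let $x(t)$ start at any remaining point of $O$.

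Put $t^*=\inf\{t:x([t,\tau])\subset\Omega\}<\tau$ and $e=x(t^*)$. It suffices to show $e\in\Omega$, since openness of $\Omega$ then forces $t^*=0$. This is clear if $e\in B\cup S$, and it follows from Step 2 if $e\in Y$. If $e\notin E\cup B\cup S$, a short piece of the solution after $t^*$ is a $\mathcal P$-path, so again $e\in\Omega$.

Otherwise the solution crosses a wall transversally at a nonexceptional point $e\notin B\cup S\cup Z$, with a locally constant input $u$. Orient the normal so that $\nu^\top G(e,u)>0$. The vector $u-u_e(e)$ is inward. Adding a suitable element of $Q_e$ gives an inward vector $v$ with
$$\nu^\top g(e)v>0,\qquad \omega(e)^\top g(e)v>0 .$$
Thus $(e,u_e(e)+\eta v)\in\mathcal P$ for small $\eta>0$. Let $O^+$ be the side of the wall into which $\nu$ points, within a small coordinate neighborhood of $e$. Applying this input briefly gives a $\mathcal P$-path from $e$ to a point $e'\in O^+$ arbitrarily close to $e$.

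The connected set $O^+$ is either contained in $Y$ or disjoint from $E$. It contains $x(t^*+\delta)\in\Omega$ for a small fixed $\delta>0$. In the first case $O^+\subset\Omega$ by Step 2. In the second case, apply $u$ from $e'$ for time $\delta$. By transversality the solution stays in $O^+$, so it is a $\mathcal P$-path. For $e'$ close to $e$, it ends near $x(t^*+\delta)$ and hence in $\Omega$. In both cases $e\in\Omega$.

*Step 4: the Lie rank condition.* Let $x_0\in\mathcal D\setminus(Z\cup B\cup S)$. If $x_0\in E$, put $e=x_0$ and $\bar u=k_0(x_0)$. Otherwise follow a strictly feasible path toward $B$, and stop at a point $e$, with input $\bar u$, just before it first meets $E\cup B\cup S$. This initial piece is a $\mathcal P$-path. By openness, we may assume that either $e\in\Omega$ or the Lie rank condition holds at $e$.

In the latter case, choose a neighborhood $O\times U'\subset\mathcal P$ of $(e,\bar u)$ with $O\cap\mathcal C\subset\mathcal D$. By (F3), the $\mathcal P$-paths from $e$ inside $O$ reach a nonempty open set. They stay in $\mathcal C$, so this set lies in $\mathcal D$, and it meets $\Omega$ by Step 3. Therefore $e\in\Omega$ and $x_0\in\Omega$. ∎

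### 4.2 From trajectories to a feedback

For smooth $\rho:\mathbb R^n\to[0,\infty)$ and $\mu:\mathbb R^n\to\mathbb R^m$, with $\mu=0$ wherever $\rho=0$, write
$$J=\rho f+g\mu,\qquad \mathcal I(\rho,\mu)=\int_{\{\rho>0\}}\Big(\rho+\frac{|J|^2+|\nabla\rho|^2}{\rho}\Big)\,dx .$$
The functional $\mathcal I$ is positively homogeneous. By the Cauchy–Schwarz inequality, it is subadditive over series that converge locally in $C^1$.

**Proposition 3.** *There are smooth $\rho,\mu$ with $\{\rho>0\}=\Omega$ and $\mathcal I(\rho,\mu)<\infty$, such that $(x,\mu/\rho)\in\mathcal P$ on $\Omega$ and $\operatorname{div}J>0$ on $\Omega\setminus B$. Outside $\Omega$, both maps vanish together with all their derivatives.*

*Proof.* Cover $\Omega$ by countably many open balls $O_j$, each with a closure that is steered into $B$ along $\mathcal P$-paths by one piecewise constant input $u_j$ on $[0,\tau_j]$. Let $\phi^j_t$ be the flow. Choose a smooth $\psi^j_0\ge0$ with $\{\psi_0^j>0\}=O_j$, and transport it by
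$$\psi^j_t(\phi^j_t(x))\,\det D\phi^j_t(x)=\psi^j_0(x),$$
extending by zero. Between switching times, $\psi^j$ is smooth and satisfies $\partial_t\psi^j_t+\operatorname{div}(\psi^j_t\,G(\cdot,u_j(t)))=0$. Hence
$$\rho_j=\int_0^{\tau_j}\psi^j_t\,dt,\qquad \mu_j=\int_0^{\tau_j}u_j(t)\,\psi^j_t\,dt$$
are smooth and compactly supported in $\Omega$, with $\rho_j>0$ on $O_j$ and
$$\operatorname{div}(\rho_jf+g\mu_j)=\psi^j_0-\psi^j_{\tau_j}.$$
The last term is supported in $B$. Also $\mathcal I(\rho_j,\mu_j)<\infty$, because $|\mu_j|\le\|u_j\|_\infty\rho_j$ and, by Taylor's formula and $\rho_j\ge0$, $|\nabla\rho_j|^2\le2\|D^2\rho_j\|_\infty\rho_j$.

Choose $\lambda_j>0$ with $\lambda_j\big(\|(\rho_j,\mu_j)\|_{C^j}+\mathcal I(\rho_j,\mu_j)\big)\le2^{-j}$, and put $(\rho,\mu)=\sum_j\lambda_j(\rho_j,\mu_j)$. The series converges with all derivatives. Off $B$ we have $\operatorname{div}J=\sum_j\lambda_j\psi^j_0$. At each $x\in\Omega$, $\mu/\rho$ is an average of inputs $u_j(t)$ with $(x,u_j(t))\in\mathcal P$, so it satisfies the strict affine inequalities (7). ∎

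We need a version of Rantzer's criterion [16] that does not presuppose completeness of solutions.

**Lemma 3.** *Let $\mathcal I(\rho,\mu)<\infty$. Suppose that $\mu/\rho$ is feasible and $\operatorname{div}J>0$ on $X\cap\{\rho>0\}$. Then, from almost every point of $\mathcal C\cap\{\rho>0\}$, the solution of $\dot x=F(x):=J(x)/\rho(x)$ in $\{\rho>0\}$ enters $B$.*

*Proof.* Let $\phi_t$ be the flow and $\tau(x)$ the maximal existence time. Let $\mathcal N$ be the Borel set of points of $\mathcal C\cap\{\rho>0\}$ whose solutions never enter $B$. By feasibility, these solutions remain in $\mathcal N\subset X$. For $x\in\mathcal N$, Liouville's formula gives
$$\frac d{dt}\big[\rho(\phi_tx)\det D\phi_t(x)\big]=(\operatorname{div}J)(\phi_tx)\det D\phi_t(x)>0.\tag{8}$$
Changing variables, we obtain for every Borel $\psi\ge0$
$$\int_{\mathcal N\cap\{\tau>t\}}\psi(\phi_tx)\rho(x)\,dx\le\int_{\mathcal N}\psi\rho\,dx .$$
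Take $\psi=|F|(1+|\nabla\log\rho|)$. The right side is finite because $\mathcal I<\infty$. Integrating over $t\in[0,1]$ shows that, for almost every $x\in\mathcal N$, the solution has finite length and bounded $\log\rho$ on $[0,\min\{1,\tau(x)\})$. It stays in a compact subset of $\{\rho>0\}$, so $\tau(x)>1$. Consequently,
$$\int_{\mathcal N}\rho(\phi_1x)\det D\phi_1(x)\,dx\le\int_{\mathcal N}\rho\,dx<\infty .$$
By (8), the integrand on the left is strictly larger than $\rho(x)$. Hence $\mathcal N$ is null. ∎

### 4.3 Main result

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $Z$ consist of one arbitrarily chosen site in each essential branch. There is a locally Lipschitz feedback $k$, feasible on $\mathcal C$ and equal to $u_{nom}$ near the origin, such that*

1. *$\mathcal C$ is forward invariant;*
2. *the origin is locally asymptotically stable;*
3. *the undesired equilibria are exactly the $N$ points of $Z$, which is the least possible number.*

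*Suppose also that $n\ge3$.*

4. *For every integrable $\varphi\ge0$ and every $\varepsilon>0$, such a $k$ can be chosen with $\int_{\mathcal D\setminus\mathcal R(k)}\varphi\,dx<\varepsilon$.*
5. *If $\mathcal D=\mathcal C$, the Lie rank condition holds on $E$, and every site in $Z$ is flexible, such a $k$ can be chosen with $\mathcal C\setminus\mathcal R(k)$ null.*

*Proof.* *Properties 1–3.* Let $\tilde k$ be any admissible feedback, for instance $k_0$. By compactness, there is $c_1\in(0,c_0)$ such that $\tilde k$ is strictly feasible and $\nabla V^\top G(x,\tilde k)<0$ on $\{x\in B:V\ge c_1\}$. Choose a smooth cutoff $\beta:\mathbb R^n\to[0,1]$ that is supported in $B$ and equals one on $\{x\in B:V\le c_1\}$. Put
$$k=\beta u_{nom}+(1-\beta)\tilde k.\tag{9}$$
By convexity, and because $\tilde k=u_e$ on $Z$, the feedback $k$ is feasible on $\mathcal C$. This gives Property 1. Moreover, $\dot V<0$ on $(B\cup S)\setminus\{0\}$. Thus the origin is asymptotically stable and $B\cup S\subset\mathcal R(k)$. On $X$ we have $k=\tilde k$, so the undesired equilibria are the points of $Z$. Minimality is Theorem 1.

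It remains to choose $\tilde k$ for Properties 4 and 5. Fix $a$ as in Proposition 2 and $(\rho,\mu)$ as in Proposition 3.

*Property 4.* By Proposition 2 and Lemma 3, the feedback $\mu/\rho$ on $\Omega$ brings almost every point of $\mathcal D$ into $B$. Choose a compact set $K\subset\mathcal D$ of such points with $\int_{\mathcal D\setminus K}\varphi\,dx<\varepsilon$. By continuous dependence and compactness, one compact set $K'\subset\Omega$ contains every solution from $K$ up to a time at which it is in $B$.

Take a smooth cutoff $\beta_1:\mathbb R^n\to[0,1]$, compactly supported in $\Omega$ and equal to one near $K'$. Put $\tilde k=\beta_1\mu/\rho+(1-\beta_1)k_0$. Its graph over $X\setminus Z$ lies in $\mathcal P$, and it equals $k_0$ on $Z$, so it is admissible. Under (9), solutions from $K$ follow $\mu/\rho$ until they reach $B\cup S$. Hence $K\subset\mathcal R(k)$.

*Property 5.* Now $\mathcal C\setminus Z\subset\Omega$. By Proposition 1, there is a locally finite family of disjoint balls about the sites on which $\operatorname{div}f_0>0$. In the ball about $z$, choose a compactly supported smooth $\beta_z\ge0$ that equals one near $z$. Put
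$$\tilde\rho=\rho+\sum_{z\in Z}\lambda_z\beta_z,\qquad \tilde\mu=\mu+\sum_{z\in Z}\lambda_z\beta_zk_0,\qquad\text{so that}\quad \tilde J=J+\sum_{z\in Z}\lambda_z\beta_zf_0 .$$
On a neighborhood of $z$ we have $\operatorname{div}(\beta_zf_0)>0$ and $\operatorname{div}J\ge0$. On the compact remainder of $X\cap\operatorname{supp}\beta_z$, $\operatorname{div}J$ has a positive lower bound. Sufficiently small $\lambda_z>0$ therefore give $\operatorname{div}\tilde J>0$ on $X$ and $\mathcal I(\tilde\rho,\tilde\mu)<\infty$.

Since $\tilde\rho>0$ on $\mathcal C$, the feedback $\tilde\mu/\tilde\rho$ agrees near $\mathcal C$ with a smooth $\tilde k$ on $\mathbb R^n$. It equals $k_0$ on $Z$, and on $X\setminus Z$ it is a convex combination of $\mu/\rho$ and $k_0$. Thus it is admissible. By Lemma 3, almost every solution from $\mathcal C$ reaches $B\cup S$, and under (9) it then converges to the origin. ∎

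**Corollary 1.** *Under Assumptions 1 and 2, suppose that $u_{nom}$ is $U$-valued and satisfies (2) on all of $\mathcal C$. Then every essential branch contains a boundary site. With these sites, the feedback of Theorem 2 has no undesired equilibrium in $\operatorname{Int}\mathcal C$, and $L_gh_i\ne0$ for the active barrier at each of its $N$ undesired equilibria.*

*Proof.* If an essential branch $M$ missed $\partial\mathcal C$, only input constraints would be active on it. Then $u_{nom}-u_e$ would satisfy (5), and the proof of Theorem 1 would give an equilibrium of $u_{nom}$ in $M$, contradicting (2). So some $h_i$ vanishes at a point of $M$. By Assumption 2, there are nearby points of $M$ at which only $i$ is active. At such a point $L_gh_i\neq0$, because an inward vector exists. ∎

Corollary 1 recovers the four conclusions of [3, Theorem 3] under Assumptions 1 and 2, now with the least number of boundary equilibria.

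**Corollary 2.** *Under Assumptions 1 and 2, let $n\ge3$ and $\mathcal D=\mathcal C$, and let the linearization of (1) at $(x,u_e(x))$ be controllable for every $x\in E$. Then some feasible, locally stabilizing, locally Lipschitz feedback has exactly $N$ undesired equilibria and converges to the origin from almost every safe state.*

*Proof.* Controllability implies the Lie rank condition on $E$. Let $z$ be an interior site and $A=\partial_xG(z,u_e(z))$, so that $T_zE=\{\xi:A\xi\in\operatorname{range}g(z)\}$. If $m<n$, the inclusion $\operatorname{range}g(z)\subset T_zE$ would make $\operatorname{range}g(z)$ invariant under $A$, contradicting controllability. If $m=n$, then $m\ge3$. Hence all interior sites are flexible, and Property 5 applies. ∎

**Remark 1.** Suppose $\mathcal C$ is compact, and every interior state can be steered into $B$ within $\operatorname{Int}\mathcal C$ by a bounded $U$-valued input. Then $\mathcal D=\mathcal C$ once each $\alpha_i(s)$ is replaced by $\alpha_i(s)+\lambda\max\{s,0\}$ with $\lambda$ large. Indeed, each such trajectory is feasible for large $\lambda$, and boundary states can first be moved inside. The recoverable sets are open in $\mathcal C$ by Lemma 2, increase with $\lambda$, and cover the compact set $\mathcal C$.

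**Remark 2.** Theorem 2 says nothing about solutions outside $\mathcal R(k)$ except that they stay safe. Even when $N=0$, they may be periodic or unbounded.

**Example 2.** Consider $\dot y=v$, $\dot v=u$ with $y\in\mathbb R^m$, $m\ge2$, and no input bounds. Let the workspace $Q=\{\psi\ge0\}$ be compact and connected, where $\psi$ is smooth, $\psi(0)>0$, and $0$ is a regular value. Use $u_{nom}=-y-v$ and the backstepping barrier [24]
$$h=\psi(y)-\tfrac12|e|^2,\qquad e=v-\kappa\nabla\psi(y),\qquad\kappa>0 .$$
Here $L_gh=-e^\top$, and at points of $\mathcal C$ with $e=0$ we have $H_1=\kappa|\nabla\psi|^2+\alpha(\psi)>0$. So Assumption 1 holds.

For small $\kappa$, the set $E=\{v=0,\ \psi\ge\frac12\kappa^2|\nabla\psi|^2\}$ satisfies Assumption 2, is diffeomorphic to $Q$, and contains the critical points of $\psi|_Q$ in its interior. On $E$, the map $L_gh^\top=\kappa\nabla\psi$ has degree $(-1)^m\chi(Q)$, while $u_{nom}=-y$ has local degree $(-1)^m$. Hence $N=0$ if $\chi(Q)=1$, and $N=1$ otherwise. Boundary sites are flexible, since $g(z)K_z=\{0\}\times\nabla\psi^\perp\not\subset\{v=0\}$.

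The input that produces $\dot e=-e/\kappa$ gives $\dot h\ge\frac12(\kappa|\nabla\psi|^2+|e|^2/\kappa)$. By LaSalle's principle, it brings every interior state arbitrarily close to a point of $E\setminus\partial E$. This set is connected, and the system is locally controllable at each of its points, so Remark 1 applies. For a steep enough $\alpha$, Theorem 2 thus gives convergence from almost every safe state with at most one undesired equilibrium, located on $\partial\mathcal C$, whatever the number and shape of the obstacles.

**Example 3.** Property 4 can fail for $n=2$. Let $q(x)=1+x_1(2+x_2)$, and consider
$$\dot x_1=-x_1q(x),\qquad \dot x_2=u\in\mathbb R,\qquad h=x_2+1 .$$
Put $e=x_2-2x_1$, $V=\frac12(x_1^2+e^2)$ and $u_{nom}=-2x_1q+x_1^3-e$. Then $\dot V=-x_1^2(1+2x_1+2x_1^2)-e^2\le-V$ everywhere. The set $E$ consists of the disjoint curves $x_1=0$ and $M=\{q=0\}\cap\mathcal C$. On both, $\partial_{x_1}(x_1q)\neq0$, so Assumptions 1 and 2 hold. The only bounded branch is $\{0\}\times[-1,0)$, where $u_{nom}=-x_2>0$ is a test map without zeros. Thus $N=0$.

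A safe feedback without undesired equilibria is nonzero on $M$ and nonnegative at its endpoint $(-1,-1)$. It is therefore positive on $M$, where $\dot q=x_1k<0$. Hence no safe state with $q\le0$ converges to the origin.

However, $(-\frac12,0)\in\mathcal D$. A brief small negative input makes $q$ positive, and $u=0$ then brings the state into $B$. By Lemma 2, $\mathcal D$ contains a nonempty open subset of $\{q<0\}$. Every safe, locally Lipschitz feedback that attains $N=0$ loses this same set.

Three questions remain open here: whether Property 4 holds for $n=m=2$, what happens when Assumption 2 fails, and how to compute the feedback efficiently.

## 5 Conclusion

For smooth, locally stabilizable control-affine systems with strictly compatible barrier and input constraints, a full column rank input matrix and nondegenerate rest points, the least number of undesired equilibria is the number of essential branches. In dimension at least three, attaining this number costs an arbitrarily small part of the largest possible region of attraction. Under additional controllability conditions, it is attained together with almost global convergence. In the plane, the two objectives can conflict.

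## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62, 2017.

[2] M. F. Reis, A. P. Aguiar, P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. *IEEE Control Syst. Lett.* 5, 2021.

[3] X. Tan, D. V. Dimarogonas. On the undesired equilibria induced by control barrier function based quadratic programs. *Automatica* 159, 2024. arXiv:2104.14895.

[4] Y. Chen, P. Mestres, J. Cortés, E. Dall'Anese. Independence of closed-loop equilibria and stability from the choice of control barrier function for a given safe set. arXiv:2409.06808.

[5] P. Mestres, Y. Chen, E. Dall'Anese, J. Cortés. Control barrier function-based safety filters: characterization of undesired equilibria, unbounded trajectories, and limit cycles. arXiv:2501.09289.

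[6] M. F. Reis, A. P. Aguiar. On the stability of undesirable equilibria in the quadratic program framework for safety-critical control. arXiv:2402.08027.

[7] V. M. Gonçalves, P. Krishnamurthy, A. Tzes, F. Khorrami. Using circulation to mitigate spurious equilibria in control barrier function. arXiv:2307.09901.

[8] Y. Xue, N. Figueroa. No undesirable equilibria, no collisions: combining modulation and control barrier functions for liveness and safety in dynamic collision avoidance. arXiv:2502.14238.

[9] P. Mestres, J. Cortés. Optimization-based safe stabilizing feedback with guaranteed region of attraction. *IEEE Control Syst. Lett.* 7, 2023.

[10] P. Ong, M. H. Cohen, A. D. Ames, J. Cortés. Construction of universal safe stabilizing formulas with weighted centroid methodology. arXiv:2611.29089.

[11] D. E. Koditschek, E. Rimon. Robot navigation functions on manifolds with boundary. *Adv. Appl. Math.* 11, 1990.

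[12] L. Rifford. Stratified semiconcave control-Lyapunov functions and the stabilization problem. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 22, 2005.

[13] M. D. Kvalheim, D. E. Koditschek. Necessary conditions for feedback stabilization and safety. arXiv:2106.00215.

[14] M. de Sa, A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422.

[15] S. Nikitin. Topological necessary conditions of smooth stabilization in the large. *Systems Control Lett.* 21, 1993.

[16] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42, 2001.

[17] A. Majumdar, R. Vasudevan, M. M. Tobenkin, R. Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. arXiv:1305.7484.

[18] Z. Artstein. Stabilization with relaxed controls. *Nonlinear Anal.* 7, 1983.

[19] M. Gromov. *Partial Differential Relations*. Springer, 1986.

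[20] D. Asimov. Homotopy to divergence-free vector fields. *Topology* 15, 1976.

[21] M. A. Krasnosel'skii, P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[22] E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

[23] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[24] A. J. Taylor, P. Ong, T. G. Molnar, A. D. Ames. Safe backstepping with control barrier functions. *Proc. IEEE Conf. Decision and Control*, 2022.
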